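\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bB}{\mathbf B}
\newcommand{\Mc}{\mathcal M_{\mathrm c}}
\newcommand{\Mv}{\mathcal M_{\mathrm v}}

\title{Sharp Limits on Estimating Mutual Information for\\ Strong Analytic Relationships}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $N$ samples, the standard nearest-neighbor estimators of mutual information (MI) saturate at $O(\log N)$ nats, and on a noisy parabola so does their local non-uniformity correction. We find where the best possible estimator saturates when $Y$ is an analytic function of $X\in\R^m$ plus noise. We assume that $X$ has a compactly supported $L^p$ density with $p>1$, that the function is bounded on a known convex complex domain and is not nearly constant, and that the noise is symmetric and log-concave, with unknown shape and level. If the level is constant, the limit is $(a_++o(1))(m!\,N)^{1/m}$ nats, where $a_+$ is given by a complex Monge--Amp\`ere equation. A spectral estimator is uniformly consistent below this limit, and every estimator fails above it. If the logarithm of the level may vary by a bounded Lipschitz function of $X$, the sharp constant for consistency is a second constant $a_-\le a_+$, which can be zero even for uniform inputs.
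\end{abstract}

\section{Introduction}

Mutual information puts relationships of different shapes on one scale, and the strongest relationships are often the ones of interest. \citet{gao} showed that these are also the hardest for $k$-nearest-neighbor (kNN) methods. From $N$ samples of $d$ variables, the KSG estimator \citep{ksg} cannot report much more than $(d-1)\log N$ nats. They proposed a local non-uniformity correction (LNC) and tested it on simple functions, such as lines and parabolas, with a small amount of added noise. This leaves open how much information the \emph{best} estimator could measure on such data when the function is unknown.

We answer this question for analytic functions of $m$ inputs. The function is bounded on a given convex complex domain and is not nearly constant, the inputs have a compactly supported $L^p$ density, and the noise is symmetric and log-concave. The natural unit turns out to be
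\[
n=(m!\,N)^{1/m}.
\]

Our first contribution is a lower bound for all estimators. Beyond $a_+n$ nats, where $a_+$ is determined by the domain and the input law, there are noisy relationships that cannot be told from noiseless ones. To prove this we must hide the entire noise vector inside the unknown function, since even one exposed linear combination of the outputs would reveal the order of magnitude of the noise. The problem is therefore about a smallest singular value, and bounds on a typical prediction error do not settle it.

Our second contribution is an estimator that attains the same constant. It uses the smallest principal components of one kernel matrix, and it needs neither the input law nor the shape of the noise. The sample complexity of measuring $I$ nats is thus
\begin{equation}\label{eq:main}
N=(1+o(1))\,\frac{1}{m!}\Big(\frac{I}{a_+}\Big)^m\qquad(I\to\infty),
\end{equation}
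whereas KSG and LNC need exponentially many samples already on a parabola.

Eq.~\ref{eq:main} assumes a constant noise level. Our third contribution concerns a level that varies with the input, in a Lipschitz way and within a fixed factor. MI can then be estimated consistently up to $a_-n$ nats, only to a bounded error between $a_-n$ and $a_+n$, and not even to error $o(n)$ beyond that.

Sec.~\ref{sec:def} defines the model and the two constants. Sec.~\ref{sec:lim} gives the lower bounds and Sec.~\ref{sec:est} the matching estimators. Sec.~\ref{sec:ex} computes examples, and we close with related work. The longer proofs are in the supplementary material.

\section{Mutual Information of Analytic Relationships}\label{sec:def}

\subsection{Basic Definitions}

Let $\Omega\subset\C^m$ be bounded, open, convex and invariant under complex conjugation. Let $\mu$ be a probability measure on $\R^m$ with compact support $K\subset\Omega$ and with a density in $L^{p_0}$ for some $p_0>1$. Let $\mathcal A$ be the set of holomorphic functions on $\Omega$ that are real at real points and bounded by $1$ in modulus. Fix $b>0$ small enough that some $f_0\in\mathcal A$ has $\sup_\Omega|f_0|<1$ and $\Var_\mu f_0>b$. Let $\mathcal Z$ be the set of symmetric log-concave densities of variance one. It contains the uniform, Gaussian and Laplace shapes.

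We observe $N$ independent copies $(X_j,Y_j)$ of
\begin{equation}\label{eq:model}
X\sim\mu,\qquad Y=f(X)+\sigma e^{\gamma(X)}Z .
\end{equation}
Here $f\in\mathcal A$, $\Var_\mu f\ge b$ and $0<\sigma\le1$. The function $\gamma:\R^m\to[-1,1]$ is $1$-Lipschitz, and $Z$ is independent of $X$ with a density in $\mathcal Z$. Writing $h$ for differential entropy in nats, the target is
\begin{equation}\label{eq:mi}
I=I(X:Y)=h(Y)-h(Z)-\log\sigma-\E\gamma(X).
\end{equation}
If the inputs are independent, this is also the multi-information of all $m+1$ variables.

Let $\Mv(t)$ be the set of laws in Eq.~\ref{eq:model} with $I\le t$. Let $\Mc(t)$ be the subset with constant noise level, $\gamma=0$. Limits are taken as $N\to\infty$ with $m,\Omega,\mu,b$ fixed, and ``whp'' means with probability tending to one. Constants $C$ do not depend on $N$. We write $|c|$ for the Euclidean norm of a vector and $|\nu|$ for the mass of a measure.

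The marginal entropy causes no difficulty, as the next lemma shows. Its proof is in Appendix~\ref{app:ent}.

\begin{lemma}\label{lem:marg}
The following hold uniformly over the laws in Eq.~\ref{eq:model}.
\begin{enumerate}
\item[(a)] $h(Y)=O(1)$, and so $I=\log(1/\sigma)+O(1)$.
\item[(b)] $h(Y)\to h(f_0(X))$ as $\sup_\Omega|f-f_0|\to0$ and $\sigma\to0$.
\item[(c)] If $\hat h_Y$ is the entropy of the histogram density of $Y_1,\dots,Y_N$ with bin width $1/\log N$, then $\hat h_Y-h(Y)\to0$ in probability.
\end{enumerate}
\end{lemma}

\subsection{The Two Constants}

For a bounded plurisubharmonic (psh) function $v$, let $\MA(v)=(\frac i\pi\partial\bar\partial v)^m$ be its Monge--Amp\`ere measure. When $m=1$, psh means subharmonic and $\MA(v)$ is the Laplacian of $v$ divided by $2\pi$. Each positive measure $\nu\le C\mu$ has a unique \emph{potential} $u_\nu$, continuous on $\bar\Omega$ and psh in $\Omega$, with
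\[
\MA(u_\nu)=\nu,\qquad u_\nu=0\ \text{ on }\partial\Omega .
\]
Let $u_K$ be the upper semicontinuous regularization of $\sup\{w\text{ psh in }\Omega: w\le0,\ w|_K\le-1\}$. Then $\mu_K=\MA(u_K)$ is the equilibrium measure of $K$ relative to $\Omega$. We define
\begin{equation}\label{eq:const}
a_+=\max_K|u_\mu|,\qquad a_-=\max\{s\ge0:\ s^m\mu_K\le\mu\}.
\end{equation}
The published facts that we use about these objects are listed as (F1)--(F6) in Appendix~\ref{app:facts}. Comparing masses, and applying (F1) to $u_\mu/a_+$, gives
\begin{equation}\label{eq:cap}
a_-\le|\mu_K|^{-1/m}\le a_+ .
\end{equation}

\section{Limitations of All MI Estimators}\label{sec:lim}

We first check that the local correction leaves the logarithmic ceiling in place.

\begin{proposition}\label{prop:lnc}
Let $X$ be uniform on $[-1,1]$ and $Y=cX^2+\sigma Z$, with fixed $c\ne0$ and uniform $Z$. For any $k\ge2$ and any threshold in the LNC algorithm, $\hat I_{LNC}\le8\log N+O(1)$ whp, uniformly in $0<\sigma\le1$.
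\end{proposition}
\begin{proof}
\citet{gao} show that $\hat I_{KSG}\le\log N+1$. LNC adds an average of terms equal to $0$ or $\log(V/\bar V)$. Here $V\le C$, and $\bar V$ is the area of a rectangle containing a sample point and its $k$ neighbors. The signed area of the triangle on samples $1,2,3$ is a quadratic in $X_1$ with leading coefficient $\pm c(X_2-X_3)/2$. It is therefore at most $t$ in modulus with probability at most $C\,\E\sqrt{t/|X_2-X_3|}\le C\sqrt t$. So whp all sample triangles have area at least $N^{-7}$, and every $\bar V$ is at least $N^{-7}$.
\end{proof}

The next two theorems apply to every estimator. They hold even if the estimator knows $\Omega$, $\mu$ and the density of $Z$, which may be any fixed member of $\mathcal Z$.

\begin{theorem}[constant noise level]\label{thm:lowc}
Let $s>a_+$ and $\varepsilon_N=o(n)$. Every sequence of estimators $\hat I$ satisfies
\[
\sup_{\Mc(sn)}\PP\big(|\hat I-I|>\varepsilon_N\big)\to1 .
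\]
\end{theorem}

\begin{theorem}[varying noise level]\label{thm:lowv}
Let $s>a_-$. There is $\varepsilon>0$ such that every sequence of estimators $\hat I$ satisfies
\[
\liminf_{N\to\infty}\ \sup_{\Mv(sn)}\PP\big(|\hat I-I|>\varepsilon\big)\ge\tfrac12 .
\]
\end{theorem}

Both rest on an interpolation theorem, proved in Appendix~\ref{app:interp}. Let $\mathcal P_v$ be the set of real polynomials $g$ of degree at most $N^2$ with $|g|\le e^{nv}$ on $\bar\Omega$.

\begin{theorem}[interpolation at all points at once]\label{thm:interp}
Let $0\ne\nu\le\mu$, $v=u_\nu$ and $\eta>0$. Retain each $X_j$ independently with probability $\frac{d\nu}{d\mu}(X_j)$. Then whp the following holds. For every choice of real numbers with $|y_j|\le e^{n(v(X_j)-\eta)}$, some $g\in\mathcal P_v$ satisfies $g(X_j)=y_j$ at every retained point.
\end{theorem}

In both lower bounds we take $f=f_0+G/N$, where $G$ is uniform on the convex body $\mathcal P_0$. This $f$ is admissible for large $N$. The body $\mathcal P_0$ is the unit ball of a normed space of dimension at most $(N^2+1)^m$, and its translate by a vector of norm $t\le1$ contains $(1-t)\mathcal P_0$. So for a fixed real polynomial $g$ of degree at most $N^2$, the total variation distance obeys
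\begin{equation}\label{eq:shift}
d_{TV}(f,f+g)\le(N^2+1)^m\,N\sup_\Omega|g| .
\end{equation}
We also use that $\max_j|Z_j|\le N$ whp.

\begin{proof}[Proof of Theorem~\ref{thm:lowc}]
Let $\sigma=e^{-s'n}$ with $a_+<s'<s$, and let $0<3\eta<s'-a_+$. Whp we have $|\sigma Z_j|\le e^{-\eta n}e^{n(u_\mu(X_j)-\eta)}$ for all $j$. Theorem~\ref{thm:interp} with $\nu=\mu$ then gives a polynomial $g$ with $\sup_\Omega|g|\le e^{-\eta n}$ and $g(X_j)=\sigma Z_j$ for all $j$. Condition on all $X_j$ and $Z_j$, and apply Eq.~\ref{eq:shift}. The law of the data is within $o(1)$ in total variation of the law of the noiseless data $(X_j,f(X_j))_j$.

Now fix $T$ distinct values of $s'$. By Lemma~\ref{lem:marg}(a), $I=s'n+O(1)\le sn$ for each of them. For large $N$, success at different values of $s'$ requires $\hat I$ to lie in disjoint intervals. At one of these values the success probability, averaged over $f$, is therefore at most $1/T+o(1)$. Since $T$ is arbitrary, the theorem follows.
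\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowv}]
Let $\sigma=e^{-s'n}$ with $a_-<s'<s$. We first find a region in which the noise can be hidden. For $0<\tau<s'$, (F4) gives a potential $v=u_\nu$ with
\[
\nu=F(v)\,\mu,\qquad F(t)=\min\{1,(t+s')_+/\tau\}.
\]
Here $\nu\ne0$, because $F(0)=1$. Since $\MA(v)=0$ on $\{v<-s'\}$, the comparison principle gives $v\ge-s'$. If also $v\le-s'+\tau$ on $K$, then
\[
s'u_K\le v\le(s'-\tau)u_K .
\]
The first inequality is comparison on $\Omega\setminus K$, and the second is the definition of $u_K$. If this happened along a sequence $\tau\to0$, uniform convergence would give $s'^m\mu_K=\lim\MA(v)\le\mu$, contradicting $s'>a_-$. So we can fix $\tau,\eta>0$ such that the open set $U=\{v>-s'+\tau+3\eta\}$ meets $K$. Choose an admissible $\gamma_1\ge0$ that vanishes off $U$ and has $\int\gamma_1\,d\mu>0$.

We compare $\gamma=0$ with $\gamma=\gamma_1$. Retain points as in Theorem~\ref{thm:interp}. A discarded point has $F(v(X_j))<1$, so $v(X_j)<-s'+\tau$ and $\gamma_1(X_j)=0$. The numbers $y_j=\sigma(e^{\gamma_1(X_j)}-1)Z_j$ vanish off $U$, so whp they satisfy $|y_j|\le e^{-(\tau+\eta)n}e^{n(v(X_j)-\eta)}$ at the retained points. There they are interpolated by a polynomial $g$ with $|g|\le e^{n(v-\tau-\eta)}$ on $\bar\Omega$. In particular,
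\[
\sup_\Omega|g|\le e^{-\eta n},\qquad |g(X_j)|\le\sigma e^{-\eta n}\ \text{ at discarded points}.
\]
Condition on the inputs, the retained set and the retained $Z_j$. The outputs under $\gamma_1$ are obtained from those under $\gamma=0$ by replacing $f$ with $f+g$ and each discarded $Z_j$ with $Z_j-g(X_j)/\sigma$. Densities in $\mathcal Z$ are unimodal and bounded by $1$, so each shift of a $Z_j$ costs at most $e^{-\eta n}$ in total variation. Together with Eq.~\ref{eq:shift}, this shows that the two laws of the data are within $o(1)$ of each other.

By Eq.~\ref{eq:mi} and Lemma~\ref{lem:marg}(b), the values of $I$ under the two hypotheses are within $o(1)$ of two nonrandom numbers that differ by $\int\gamma_1\,d\mu$. Take $\varepsilon=\frac13\int\gamma_1\,d\mu$.
\end{proof}

The two proofs explain why there are two constants. A constant level can be measured wherever the noise is easiest to see, which is where $|u_\mu|$ is largest. A varying level must be measured everywhere. That requires the density of samples to exceed, in every region, the density of parameters needed to describe $f$ to the accuracy of the noise.

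\section{Optimal MI Estimators}\label{sec:est}

\paragraph{Removing the Relationship}
We look for linear combinations of the outputs in which $f$ nearly cancels. Let $B$ be the Bergman kernel of $\Omega$, the reproducing kernel of the holomorphic functions in $L^2(\Omega)$. For a centered ball of radius $R$ and real arguments, it is proportional to $(R^2-x\cdot x')^{-m-1}$. The matrix $\bB=(B(X_i,X_j))_{ij}$ is real and symmetric, because $\Omega$ is invariant under conjugation. For $c\in\C^N$,
\begin{equation}\label{eq:norm}
\|c\|_{\bB}:=(c^*\bB c)^{1/2}=\sup\Big\{\Big|\sum_jc_jg(X_j)\Big|:\ g\text{ holomorphic},\ \|g\|_{L^2(\Omega)}\le1\Big\}.
\end{equation}
So $|\sum_jc_jf(X_j)|\le C\|c\|_{\bB}$ for all $f\in\mathcal A$. The next result, proved in Appendix~\ref{app:null}, supplies many vectors of small norm.

\begin{proposition}\label{prop:null}
Let $0\ne\nu\le\theta\mu$ with $\theta<1$, and let $v=u_\nu$. Let $\mu(U)>0$ and $\eta>0$. Whp there is a subspace of $\C^N$, of dimension at least $\frac14(1-\theta)\mu(U)N$, on which
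\[
\max\Big\{\|c\|_{\bB},\ \max_j|c_j|e^{nv(X_j)}\Big\}\le e^{\eta n}\max_{j:\,X_j\in U}|c_j|e^{nv(X_j)} .
\]
\end{proposition}

\begin{corollary}[smallest eigenvalues]\label{cor:eig}
Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\bB$. If $1\le r=o(N)$, then $\frac1{2n}\log\lambda_r\to-a_+$ in probability.
\end{corollary}
\begin{proof}
For a real unit vector $c$, apply Theorem~\ref{thm:interp} with $\nu=\mu$ and $y_j=c_je^{-(a_++\eta)n}$. Eq.~\ref{eq:norm} gives $\lambda_1^{1/2}\ge C^{-1}e^{-(a_++\eta)n}$ whp. Next apply Proposition~\ref{prop:null} with $\nu=\theta\mu$ and $U=\{u_\mu<-a_++\eta\}$. Here $v=\theta^{1/m}u_\mu$, so the min-max principle gives $\lambda_r^{1/2}\le e^{\eta n-\theta^{1/m}(a_+-\eta)n}$ whp. Let $\eta\to0$ and $\theta\to1$.
\end{proof}

\paragraph{Estimating the Noise Entropy}
Let $P$ be a real orthogonal projector of rank $r\ge1$ that depends only on the inputs. Write $\mathbf Y=(Y_j)_j$, $\mathbf Z=(Z_j)_j$ and $\mathbf f=(f(X_j))_j$. The coordinates of $P\mathbf Y$ mix the noise variables, and we undo the mixing through cumulants. For even $p$ and a partition $\pi$ of $\{1,\dots,p\}$ into blocks of even size, put
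\[
T_p=\frac1r\sum_i(P\mathbf Y)_i^p,\qquad w_\pi=\frac1r\sum_i\prod_{S\in\pi}\sum_jP_{ij}^{|S|}.
\]
Define $\hat\kappa_2,\hat\kappa_4,\dots$ by the triangular system
\begin{equation}\label{eq:cum}
T_p=\sum_\pi w_\pi\prod_{S\in\pi}\hat\kappa_{|S|},
\end{equation}
and let $\hat\sigma=\hat\kappa_2^{1/2}$. Write $\kappa_p(q)$ for the cumulants of a density $q$. Choose $\hat q\in\mathcal Z$ to minimize, within $1/N$,
\[
\sum_{p\le N,\ p\text{ even}}2^{-p}\min\big\{1,|\kappa_p(q)-\hat\kappa_p/\hat\sigma^p|\big\}.
\]
The estimate of the noise entropy is $\hat h(P)=\log\hat\sigma+h(\hat q)$. The following lemma is proved in Appendix~\ref{app:ent}.

\begin{lemma}\label{lem:noise}
Condition on the inputs. Let $J\subset\{1,\dots,N\}$, $|\gamma_0|\le1$, $\sigma_0=\sigma e^{\gamma_0}$ and $0\le\delta\le1$. Suppose that
\begin{itemize}
\item $|P\mathbf f|\le\sigma_0/N$;
\item $|c_{J^c}|\le|c|/N$ for all $c$ in the range of $P$;
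\item $|\gamma(X_j)-\gamma_0|\le\delta$ for all $j\in J$.
\end{itemize}
For each $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that
\[
C_\varepsilon(|J|/r)^{C_\varepsilon}(\delta+r^{-1/4})\le1
\quad\Longrightarrow\quad
\PP\big(|\hat h(P)-h(\sigma_0Z)|>\varepsilon\big)\le C_\varepsilon r^{-1/2}.
\]
Also, whatever the value of $\delta$, $|\log(\hat\sigma/\sigma)|\le1+o_P(1)$ uniformly as $r\to\infty$.
\end{lemma}

\begin{algorithm}[h]
\caption{\textbf{Mutual Information from the Smallest Kernel Components}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} samples $(X_j,Y_j)_{j\le N}$ and the domain $\Omega$
\State Form the Bergman matrix $\bB$ and set $r=\lceil N/\log N\rceil$
\State Let $P$ project onto eigenvectors for the $r$ smallest eigenvalues of $\bB$
\State Compute $\hat h(P)$ as above and $\hat h_Y$ as in Lemma~\ref{lem:marg}(c)
\State \textbf{Output:} $\hat I=\hat h_Y-\hat h(P)$
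\end{algorithmic}
\end{algorithm}

\begin{theorem}[constant noise level]\label{thm:upc}
Let $0<s<a_+$. For every $\varepsilon>0$, Algorithm~\ref{alg} satisfies
\[
\sup_{\Mc(sn)}\PP\big(|\hat I-I|>\varepsilon\big)\to0 .
\]
Over the larger class $\Mv(sn)$ the same holds with $\varepsilon=4$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:marg}(a) gives $\sigma\ge C^{-1}e^{-sn}$. By Corollary~\ref{cor:eig}, whp $|P\mathbf f|\le C\lambda_r^{1/2}\le\sigma/N$ for all $f\in\mathcal A$. For the first claim, use Lemma~\ref{lem:marg}(c), and Lemma~\ref{lem:noise} with $J=\{1,\dots,N\}$ and $\gamma_0=\delta=0$. Here $|J|/r\le\log N$. For the second claim, take $\delta=1$ and use the last assertion of Lemma~\ref{lem:noise}. We have $|\E\gamma(X)|\le1$, and entropies in $\mathcal Z$ lie between $0$ and $\frac12\log(2\pi e)<1.5$. The total error is thus at most $3.5+o_P(1)$.
\end{proof}

\paragraph{Following a Varying Noise Level}
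Below the second threshold, the cancelling vectors can be concentrated in any small region of positive probability.

\begin{theorem}[varying noise level]\label{thm:upv}
Let $0<s<a_-$. There are estimators, depending on $\Omega$, $\mu$, $b$ and $s$, such that for every $\varepsilon>0$,
\[
\sup_{\Mv(sn)}\PP\big(|\hat I-I|>\varepsilon\big)\to0 .
\]
\end{theorem}
\begin{proof}
Fix $s<s_1<s_2<a_-$. Put $\nu=s_2^m\mu_K$ and $\theta=(s_2/a_-)^m$, so that $\nu\le\theta\mu$. By comparison, $s_2u_K$ equals the continuous function $u_\nu$. By (F1) and (F2) it equals $-s_2$ at $\mu$-almost every point, and hence on all of $K$.

Partition $\R^m$ into congruent cubes of diameter $\delta\le1$. For a cube $Q$ with $\mu(Q)>0$, let $J=\{j:X_j\in Q\}$. Let $P_Q$ be the spectral projector, for the eigenvalues at most $1$, of
\[
\mathbf H_Q=e^{2s_1n}\,\bB+N^2\,\mathrm{diag}\big(\mathbf 1\{j\notin J\}\big).
\]
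A unit vector $c$ in the range of $P_Q$ has $|c_{J^c}|\le1/N$ and $\|c\|_{\bB}\le e^{-s_1n}$. Since $\sigma\ge C^{-1}e^{-sn}$, the three hypotheses of Lemma~\ref{lem:noise} hold for large $N$, with $\gamma_0$ any value of $\gamma$ on $Q$.

It remains to bound the rank of $P_Q$. Take a closed cube $Q'$ in the interior of $Q$ with $\mu(Q')\ge\mu(Q)/2$. Take a real polynomial $\chi$ with $\chi\ge2$ on $Q'$ and $|\chi|\le1$ on $K\setminus Q$. Choose $\beta>0$ with $\beta(1+\log\sup_\Omega|\chi|)<s_2-s_1$, and let $k=\lfloor\beta n\rfloor$. Apply Proposition~\ref{prop:null} with $U=Q'$ and $\eta=\beta/2$. For $c$ in the resulting subspace, set $\tilde c_j=\chi(X_j)^kc_j$. Then $|\tilde c|\ge2^k\max_{X_j\in Q'}|c_j|$, so the map $c\mapsto\tilde c$ is injective there. Moreover, using Eq.~\ref{eq:norm} for the second bound,
\[
|\tilde c_{J^c}|\le\sqrt N\,e^{\beta n/2}2^{-k}|\tilde c|=o(1/N)\,|\tilde c|,\qquad
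\|\tilde c\|_{\bB}\le\big(\sup_\Omega|\chi|\big)^ke^{(\beta/2-s_2)n}|\tilde c|=o(e^{-s_1n})\,|\tilde c| .
\]
By the min-max principle, $P_Q$ has rank $r\ge\frac18(1-\theta)\mu(Q)N$ whp. Hence $|J|/r\le16/(1-\theta)$ whp, and this bound does not depend on $\delta$.

Put $\hat I=\hat h_Y-\sum_Q\mu(Q)\hat h(P_Q)$, which is a finite sum. For each $\varepsilon$ and each sufficiently small fixed $\delta$, Lemmas~\ref{lem:marg} and~\ref{lem:noise} show that the error is at most $2\varepsilon+\delta$ whp, uniformly over the class. Let $\delta\to0$ slowly enough with $N$.
\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{Two variables}
Let $X$ be uniform on $[-1,1]$ and let $\Omega$ be the centered disc of radius $R>1$. For $x\in[-1,1]$,
\[
u_\mu(x)=\frac12\int_{-1}^1\log|x-t|\,dt-\frac12\int_{-1}^1\log\Big(1-\frac{tx}{R^2}\Big)dt-\log R .
\]
The first term is smallest at $x=0$, where it equals $-1$. The second term, with its sign, is nonnegative by Jensen's inequality and vanishes at $x=0$. So $a_+=1+\log R$, and with a constant noise level the sample complexity is
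\[
N=(1+o(1))\,\frac{I}{1+\log R}.
\]
For small $b$ this class contains a parabola, on which LNC needs $N\ge e^{I/8-O(1)}$ by Proposition~\ref{prop:lnc}.

\paragraph{Several variables}
Let $K=[-1,1]^m$ and $\Omega=\{\max_l\Gamma(z_l)<\log R\}$, where $\Gamma(z)=\log|z+\sqrt{z^2-1}|\ge0$. This domain is a product of ellipses. Here $u_K=\max_l\Gamma(z_l)/\log R-1$ and $\mu_K=(\log R)^{-m}\omega$, where $\omega$ is the product of $m$ arcsine laws \citep{blocki}.

For $\mu=\omega$ we get $a_-=a_+=\log R$. By Eq.~\ref{eq:cap}, this input law is the hardest one with support $K$ when the noise level is constant, and the easiest when the level varies. For uniform inputs $a_-=0$, because $\omega$ has an unbounded density. In that case $(1+o(1))(I/\log R)^m/m!$ samples suffice when the level is constant, but no fixed multiple of $I^m$ gives uniform consistency when it varies.

\section{Related Work}

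\paragraph{MI estimators}
After LNC, estimators for strong dependence were built from local Gaussian fits \citep{gao2}, local likelihood \citep{gov} and local ellipsoids \citep{lord}. \citet{gorle} describe the limiting error of KSG for a Gaussian channel with vanishing noise. \citet{mcallester} prove a logarithmic ceiling for distribution-free lower confidence bounds. That ceiling does not apply here, since our guarantees are relative to a model. We know of no earlier matching bounds for all estimators on analytic relationships.

\paragraph{Noise estimation}
It is a known phenomenon that the noise level can be cheaper to estimate than the regression function \citep{kong}. \citet{aronow} and \citet{dobriban} give recent rates for the absolute error of variance estimation in H\"older regression with random design. For MI we need small relative error at a vanishing variance, as well as the entropy of the noise.

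\paragraph{Approximation theory and random matrices}
The mass $|\mu_K|$ governs the Kolmogorov widths of analytic classes; see \citet{bandtlow} and the work of Zakharyuta and Nivoche cited there. The vanishing of $a_-$ for uniform inputs is a statistical relative of the Runge phenomenon \citep{platte}. The equation in the proof of Theorem~\ref{thm:lowv} is modeled on the one-variable constrained equilibrium problem of \citet{rakhmanov}.

Our main external tool is the equidistribution of Fekete points \citep{bbwn}. Determinants like the one in Lemma~\ref{lem:det} are studied by \citet{berman}, and small singular values of random Vandermonde matrices by \citet{tucci}. The proof of Theorem~\ref{thm:interp} follows the strategy of \citet{rv}, which combines distance bounds with the fact that almost-null vectors are spread out. We obtain the spreading from a quantitative form of the self-orthogonality argument behind Cayley--Bacharach theorems \citep{egh}.

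\section{Conclusion}

For analytic relationships with symmetric log-concave noise, the exponential cost of kNN estimation can be reduced to the polynomial in Eq.~\ref{eq:main} when the noise level is constant, and no further. A varying level has its own sharp threshold. These results are asymptotic, and we have not tested the estimators numerically. They require a known domain of analyticity and enough precision to resolve exponentially small eigenvalues. The lower bounds carry over to any larger class of noise laws, but we do not know whether they are attained for asymmetric noise.

\appendix
\clearpage
\section*{Supplementary Material}

\section{Facts from Pluripotential Theory}\label{app:facts}

Let $\mathcal L$ be the class of psh functions $w\not\equiv-\infty$ on $\C^m$ with $w\le\log^+|z|+O(1)$. Fix $R_0$ with $\bar\Omega\subset\{|z|<R_0/2\}$, and let $\mathbb D$ be the closed centered polydisc of radius $R_0$. Let $\varrho$ be the Minkowski gauge of $\Omega$ about an interior point. Thus $\varrho$ is convex and $\Omega=\{\varrho<1\}$.

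\paragraph{(F1) Comparison and capacity \citep{bt,klimek}}
Let $v,w$ be bounded and psh on a bounded open set, with $\liminf(v-w)\ge0$ at the boundary and $\MA(v)\le\MA(w)$. Then $v\ge w$. If $\MA(v)=0$, then $w$ need not be bounded below. The operator $\MA$ is weakly continuous under locally uniform convergence. The function $u_K$ tends to $0$ at $\partial\Omega$ and equals $-1$ on $K$ outside a pluripolar set. The measure $\mu_K$ is carried by $K$, and $|\mu_K|=\sup\{\MA(w)(K): w\text{ psh in }\Omega,\ -1\le w\le0\}$.

\paragraph{(F2) Exponential integrability}
For each family of psh functions on $\Omega$ that is relatively compact in $L^1_{loc}$, there are $\alpha,C>0$ with $\int e^{-\alpha w}d\mu\le C$ throughout the family. \citet[Corollary~1.2]{dns} prove this, on compact subsets, for Monge--Amp\`ere measures of H\"older continuous psh functions. Lebesgue measure on $\R^m$ is a multiple of $\MA(\sum_l|\mathrm{Im}\,z_l|)$, and H\"older's inequality passes the bound to $\mu$. In particular, $\mu$ vanishes on pluripolar sets. We use (F2) mainly for the relatively compact family $\{w\in\mathcal L:\max_{\mathbb D}w=0\}$.

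\paragraph{(F3) Potentials}
For $\nu\le C\mu$ the continuous potential $u_\nu$ exists, and $u_\nu\ge A(\varrho-1)$ for some $A>0$.

On smooth strictly pseudoconvex domains, existence of a continuous solution follows from \citet{kol}; see \citet{nguyen} for $L^p$ densities on real submanifolds. To pass to $\Omega$, exhaust it by smooth strictly convex domains $\Omega_i\supset K$, with solutions $u_i$. By comparison, these decrease in $i$ and are bounded below by the solution on a large ball. So $u_i\ge A(\varrho-1)$ on $K$ for a fixed $A$, and by comparison this holds on all of $\Omega_i$. Comparison once more gives $0\le u_i-u_{i'}\le A\max_{\partial\Omega_i}(1-\varrho)$ on $\Omega_i$ for $i'>i$. The locally uniform limit is $u_\nu$.

By (F1), $u_\nu$ is unique, so it is invariant under conjugation. Also by (F1), it attains its minimum on $K$. If $\nu\ne0$, the maximum principle gives $u_\nu<0$ in $\Omega$.

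\paragraph{(F4) A nonlinear equation}
If $F:\R\to[0,1]$ is continuous and nondecreasing, some potential $v$ satisfies $\MA(v)=F(v)\mu$. Indeed, \citet{ck} give a solution in Cegrell's class $\mathcal F^a$ on any bounded hyperconvex domain, for any finite measure that vanishes on pluripolar sets. A function in that class is determined by its Monge--Amp\`ere measure \citep{cegrell}. So the solution is the continuous potential of $F(v)\mu$.

\paragraph{(F5) Extremal functions and Fekete points}
Let $E$ be compact and not pluripolar, let $\varphi$ be continuous on $E$, and put $V=\sup\{w\in\mathcal L:w\le\varphi\text{ on }E\}$. The same supremum results from using only $w=\frac1k\log|g|$, with $g$ a polynomial of degree at most $k$ \citep{siciak}.

A Fekete set of degree $k$ consists of $\binom{k+m}m$ points $x_i\in E$ that maximize $e^{-k\sum_i\varphi(x_i)}$ times the modulus of the Vandermonde determinant of degree $k$. As $k\to\infty$, its empirical measure converges weakly to $\MA(V^*)$, where $V^*$ is the upper semicontinuous regularization of $V$ \citep[Theorem~A]{bbwn}. By maximality, its Lagrange polynomials satisfy $|\ell_i|\le e^{k(\varphi-\varphi(x_i))}$ on $E$.

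\paragraph{(F6) Polynomial approximation}
For compact $E\subset\Omega$ there are $c,C>0$ with the following property. Every holomorphic $g$ with $\|g\|_{L^2(\Omega)}\le1$ is within $Ce^{-ck}$, on $E$, of a polynomial of degree at most $k$. This is the Bernstein--Walsh--Siciak theorem \citep{siciak} for a convex body between $E$ and $\Omega$. Uniformity in $g$ follows from the uniform boundedness principle.

\section{A Determinant Bound}

Throughout this section, $0\ne\nu\le2\mu$, $v=u_\nu$ and $\bar\nu=\nu/|\nu|$.

\begin{lemma}\label{lem:basis}
Let $0\le\delta<\min_K|v|$. For large $N$ there are points $x_1,\dots,x_D\in K$ and polynomials $\psi_1,\dots,\psi_D$, of degree at most $k=O(n)$, with the following properties.
\begin{enumerate}
\item[(a)] $D/N\to|\nu|$, and the empirical measure of the $x_i$ tends to $\bar\nu$.
\item[(b)] $\psi_i(x_i)=e^{nv(x_i)}$, $\psi_i(x_j)=0$ for $j\ne i$, and $|\psi_i|\le Ce^{nv}$ on $\{v\le-\delta\}$.
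\item[(c)] If $\delta>0$, each holomorphic $g$ with $\|g\|_{L^2(\Omega)}\le1$ has an approximant $\psi\in\mathrm{span}\{\psi_i\}$ with $|g-\psi|\le e^{n(v+2\delta)}$ on $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Extend $v$ by $A(\varrho-1)$ outside $\Omega$. The extension is continuous. It is psh, since it dominates the convex function $A(\varrho-1)$ and agrees with it on $\partial\Omega$. Take $L\ge1$ so large that $|v|/L<\log2$ on $\{|z|\le2R_0\}$. Consider the function equal to $\max\{v/L,\log(|z|/R_0)\}$ on that ball and to $\log(|z|/R_0)$ outside it. It shows that
\begin{equation}\label{eq:ext}
v/L\ \text{ is the restriction to $\bar\Omega$ of a member of }\mathcal L .
\end{equation}
From now on $v$ is again a function on $\bar\Omega$.

Use (F5) with $E=K\cup\{v=-\delta\}$, $\varphi=v/L$ and $k=\lfloor Ln\rfloor$. On $\{v<-\delta\}\setminus K$ we have $\MA(v)=0$, so comparison gives $V\le v/L$ on $\{v\le-\delta\}$. Eq.~\ref{eq:ext} gives equality. Hence the part of $\MA(V^*)$ on $K$ is $L^{-m}\nu$. Let $x_1,\dots,x_D$ be the Fekete points that lie in $K$, and put $\psi_i=e^{nv(x_i)}\ell_i$.

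The two parts of $E$ are disjoint compact sets and $\binom{k+m}m\sim L^mN$, which gives (a). The bound on $\ell_i$ extends from $E$ to $\{v\le-\delta\}$ because $V=v/L$ there. With $|k/L-n|\le1$, this gives (b).

For (c), take $L$ large enough that (F6) yields a polynomial $\tilde g$ of degree at most $k$ with $|g-\tilde g|\le Ce^{-n\max|v|}$ on $E$. Then $|\tilde g|\le C$ on $E$. In the Lagrange expansion of $\tilde g$, drop the terms whose nodes lie in $\{v=-\delta\}$. There are $O(N)$ of them, and each is at most $Ce^{n(v+\delta)}$ on $K$. The remaining sum is the required $\psi$.
\end{proof}

For a probability measure $\lambda$ on $K$, put $\Delta(\lambda)=\sup_{w\in\mathcal L}\big(\int w\,d\lambda-\int w\,d\bar\nu\big)$.

\begin{lemma}\label{lem:delta}
We have $0\le\Delta\le C$, and $\Delta(\lambda)\to0$ as $\lambda\to\bar\nu$ weakly.
\end{lemma}
\begin{proof}
Normalize $\max_{\mathbb D}w=0$. Then $\int w^2d\bar\nu\le C$ by (F2), which gives $\Delta\le C$. Constant functions give $\Delta\ge0$.

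On a complex coordinate line on which it is not identically $-\infty$, a member of $\mathcal L$ has the Riesz representation $\mathrm{const}+\int\log\frac{|z-\zeta|}{\max(1,|\zeta|)}\,d\xi(\zeta)$, with $|\xi|\le1$. Along that line, for almost every real $x$,
\[
\max_{-t\le y\le t}w(x+y)-w(x)\le\int\log\Big(1+\frac t{|x-\zeta|}\Big)d\xi(\zeta).
\]
The integral of the right side over $[-R_0,R_0]$ is at most $\int_{-R_0}^{R_0}\log(1+t/|x|)\,dx$, which tends to $0$ with $t$.

Maximizing over such shifts in one coordinate preserves $\mathcal L$, so we can repeat this in each coordinate. Thus $w_t(x)=\max_{y\in[-t,t]^m}w(x+y)$ satisfies $\int_K(w_t-w)\,dx\to0$ uniformly in $w$. By absolute continuity, $w_t-w\to0$ in $\bar\nu$-measure, uniformly in $w$. For small $t$ we have $0\le w_t-w\le|w|$ on $K$. The bound on $\int w^2d\bar\nu$ then gives $\int(w_t-w)\,d\bar\nu\to0$ uniformly.

If $\lambda$ is close enough to $\bar\nu$, we can couple $W'\sim\lambda$ and $W\sim\bar\nu$ with $\PP(|W-W'|>t)\le t$. Then $\E[w(W')-w(W)]\le\int(w_t-w)\,d\bar\nu+C\sqrt t$. Let $t\to0$.
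\end{proof}

Put $\phi(x)=e^{-nv(x)}(\psi_1(x),\dots,\psi_D(x))$. By Lemma~\ref{lem:basis}(b), $|\phi|\le C\sqrt D$ on $K$.

\begin{lemma}\label{lem:det}
Let $W_1,\dots,W_D$ be independent with law $\bar\nu$, and let $\Phi$ be the matrix with columns $\phi(W_j)$. Then $\E\log|\det\Phi|\ge-o(nN)$.
\end{lemma}
\begin{proof}
We exchange the points of $S_0=\{x_1,\dots,x_D\}$ for random points, one at a time. Write $\mathcal D(z_1,\dots,z_D)=|\det(\psi_i(z_j))|$. For $S\subset S_0$ with empirical measure $\lambda_S$, define $\Lambda(\emptyset)=0$ and
\[
\Lambda(S)=\Delta(\lambda_S)+\frac1{|S|}\sum_{x\in S}\Lambda(S\setminus x).
\]
We claim that for all $S\subset S_0$ and $y\in K^{D-|S|}$,
\begin{equation}\label{eq:exch}
\E\log\mathcal D(y,W_1,\dots,W_{|S|})\ge\log\mathcal D(y,S)-k\Lambda(S).
\end{equation}
This is trivial if $S$ is empty or $\mathcal D(y,S)=0$. Otherwise the function
\[
w(z)=\max_{x\in S}\Big[\tfrac1k\log\mathcal D(y,z,S\setminus x)-\Lambda(S\setminus x)\Big]
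\]
belongs to $\mathcal L$. Condition on $W_1$ and use induction on $|S|$. The left side of Eq.~\ref{eq:exch} is at least $k\int w\,d\bar\nu\ge k\int w\,d\lambda_S-k\Delta(\lambda_S)$. For $x\in S$ we have $w(x)\ge\frac1k\log\mathcal D(y,S)-\Lambda(S\setminus x)$. Averaging over $x$ proves the claim.

Unrolling the recursion gives $\Lambda(S_0)=\sum_{l=1}^D\E\Delta(\lambda_{S_l})$, where $S_l$ is a uniformly random subset of $S_0$ of size $l$. By Lemma~\ref{lem:basis}(a) and Chebyshev's inequality, $\lambda_{S_l}\to\bar\nu$ in probability, uniformly over $l\ge\sqrt D$. So Lemma~\ref{lem:delta} gives $\Lambda(S_0)=o(N)$. Finally $\log\mathcal D(S_0)=n\sum_iv(x_i)$, and therefore
\[
\E\log|\det\Phi|\ge n\sum_iv(x_i)-nD\int v\,d\bar\nu-k\Lambda(S_0)\ge-o(nN).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:interp}}\label{app:interp}

The determinant bound controls all but $o(N)$ of the sample points. The next lemma shows that the exceptional points cannot carry an almost-null vector.

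Let $e_1,e_2,\dots$ be the monomials in $z/R_0$, in order of nondecreasing degree. They are bounded by $1$ on $\mathbb D$, and the first $l$ of them have degree at most $k_l=\lceil ml^{1/m}\rceil$.

\begin{lemma}[almost-null vectors are spread]\label{lem:spread}
For each $\eta>0$ there is $\xi>0$ such that whp the following holds. If $c\in\R^N$ satisfies $\|c\|_\infty=1$ and
\[
\Big|\sum_jc_j\,e_i(X_j)\,e_{i'}(X_j)\Big|\le e^{-\eta n}\qquad\text{for all }i,i'\le N,
\]
then $|c_j|\ge e^{-\eta n}$ for at least $\xi N$ indices $j$.
\end{lemma}
\begin{proof}
\emph{A bound for all subsets.} For a set $S$ of $l$ indices, let $V_S=(e_i(X_j))_{j\in S,\,i\le l}$. Expose its rows in order. The ratio of the $i$th leading minor to the preceding one is a polynomial in the $i$th point, in which $e_i$ has coefficient $1$. By Cauchy's inequality its maximum modulus on $\mathbb D$ is at least $1$. Applying (F2) to each row gives $\E|\det V_S|^{-\alpha/k_l}\le C^l$.

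For a large constant $C_1$, Markov's inequality shows that $\log|\det V_S|<-C_1lk_l\log(eN/l)$ has probability at most $(eN/l)^{-2l}$. There are at most $(eN/l)^l$ sets of size $l$, and $\sum_{l=1}^N(eN/l)^{-l}\to0$. So whp no set $S$ has such a small determinant. All singular values of $V_S$ are at most $l$. It follows that, for every $S$, at most $l/8$ of them are below $e^{-t_l}$, where
\[
t_l=C_2\,l^{1/m}\log(eN/l).
\]

\emph{A doubling inequality.} Let $1=c^*_1\ge c^*_2\ge\cdots$ be the numbers $|c_j|$ in decreasing order. For even $l\le N$, let $S$ index the $l$ largest, and put $H=V_S^\top\mathrm{diag}(c_S)V_S$. By hypothesis, each entry of $H$ is at most $e^{-\eta n}+Nc^*_l$ in modulus. Hence $\|H\|\le N^2(e^{-\eta n}+c^*_l)$.

For a lower bound on $\|H\|$, we impose three sets of linear conditions on $x\in\R^l$:
\begin{itemize}
\item $x$ is orthogonal to the right singular vectors of $V_S$ with singular value below $e^{-t_l}$;
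\item $V_Sx$ vanishes at the $l/2$ indices of $S$ with the smaller $|c_j|$;
\item $\mathrm{diag}(c_S)V_Sx$ is orthogonal to the left singular vectors of $V_S$ with singular value below $e^{-t_l}$.
\end{itemize}
These are at most $l/8+l/2+l/8<l$ conditions, so some unit vector satisfies them. For this vector, $|Hx|\ge e^{-2t_l}c^*_{l/2}$. We conclude that
\[
c^*_l\ge N^{-2}e^{-2t_l}\,c^*_{l/2}-e^{-\eta n}.
\]

\emph{Iteration.} Let $\xi\le1/2$, choose $T$ with $\xi N\le2^T<2\xi N$, and apply the last inequality at $l=2,4,\dots,2^T$. This gives
\[
c^*_{2^T}\ge N^{-2T}\exp\Big(-2\sum_{i=1}^Tt_{2^i}\Big)-Te^{-\eta n}.
\]
Here $T\log N=O(\log^2N)=o(n)$ and $\sum_{i\le T}t_{2^i}\le C\xi^{1/m}\log(e/\xi)\,n$. For small enough $\xi$ the first term is at least $e^{-\eta n/2}$. So $c^*_{2^T}\ge e^{-\eta n}$ for large $N$.
\end{proof}

We now prove Theorem~\ref{thm:interp} with $4\eta$ in place of $\eta$, which suffices. A complex polynomial $g$ with $|g|\le e^{nv}$ can be replaced by a real one as follows. Multiply it by a phase that makes it positive at a chosen real point, and then take $\frac12(g(z)+\overline{g(\bar z)})$. This keeps the bound, the modulus at that point and all real zeros.

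\paragraph{Step 1: most points are free}
Call a retained index $j$ \emph{free} if some $g\in\mathcal P_v$ vanishes at all other retained points and has $|g(X_j)|\ge e^{n(v(X_j)-\eta)}$. We show that only $o_P(N)$ retained indices are not free.

Choose $\theta\in(1,2)$ so that $v'=\theta^{1/m}v$ satisfies $v-\eta/2\le v'\le v$. Use Lemmas~\ref{lem:basis} and~\ref{lem:det} for the measure $\theta\nu$, whose potential is $v'$, with $\delta=0$. Put $M=\lfloor\frac{1+\theta}2|\nu|N\rfloor$, so that $D-M\ge N/C$. Given their number, the retained points are independent with law $\bar\nu$, and whp there are at most $M$ of them. So we may regard them as an initial segment of $W_1,\dots,W_M$.

Let $d_j$ be the distance from $\phi(W_j)$ to the span of the earlier columns of $\Phi$. Then $\prod_jd_j=|\det\Phi|$. The numbers $\E\log(C\sqrt D/d_j)$ are nonnegative, and by exchangeability they are nondecreasing in $j$. By Lemma~\ref{lem:det} their sum is $o(nN)$. The $M$th number is therefore $o(n)$, and $d_M\ge C\sqrt D\,e^{-\eta n/2}$ whp.

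Take a unit vector $\beta$ with $\beta^\top\phi(W_j)=0$ for $j<M$ and $|\beta^\top\phi(W_M)|=d_M$. The polynomial $g=\sum_i\beta_i\psi_i/(C\sqrt D)$ satisfies $|g|\le e^{nv'}\le e^{nv}$ on $\bar\Omega$. It vanishes at $W_1,\dots,W_{M-1}$, and whp $|g(W_M)|\ge e^{n(v(W_M)-\eta)}$. By exchangeability and Markov's inequality, all but $o_P(N)$ of the points $W_1,\dots,W_M$ have such a polynomial relative to the other $M-1$.

\paragraph{Step 2: a polynomial that follows the weight}
For large $N$ there is $g_0\in\mathcal P_v$, of degree $O(n)$, with $|g_0(X_j)|\ge e^{n(v(X_j)-\eta)}$ for all $j$.

To see this, use Eq.~\ref{eq:ext} and the first part of (F5) with $E=\bar\Omega$ and $\varphi=v/L$. By compactness of $K$, there are finitely many polynomials $q_i$, of degrees at most $l_i$, such that $\max_i\frac L{l_i}\log|q_i|$ is at most $v$ on $\bar\Omega$ and at least $v-\eta/2$ on $K$. Raise $q_i$ to the power $\lceil Ln/l_i\rceil$. For each $j$ this gives some $g_j\in\mathcal P_v$, of degree $O(n)$, with $|g_j(X_j)|\ge C^{-1}e^{n(v(X_j)-\eta/2)}$.

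Let $g_0=\frac1N\sum_j\zeta_jg_j$, with the $\zeta_j$ independent and uniform on $[-1,1]$. For each $j$, the event $|g_0(X_j)|<|g_j(X_j)|/(2N^2)$ has probability at most $1/(2N)$. So some choice of the $\zeta_j$ avoids all these events.

\paragraph{Step 3: duality}
Work on the event, which holds whp, that the conclusion of Lemma~\ref{lem:spread} holds and fewer than $\xi N$ retained indices are not free. Let $c\in\R^N$ be supported on the retained indices, with $\max_j|c_j|e^{nv(X_j)}=1$. We claim that
\begin{equation}\label{eq:dual}
\Psi(c):=\max_{g\in\mathcal P_v}\sum_jc_jg(X_j)\ge e^{-3\eta n}.
\end{equation}
We may assume that $\Psi(c)\le e^{-2\eta n}$. Put $\tilde c_j=c_jg_0(X_j)$, so that $\|\tilde c\|_\infty\ge e^{-\eta n}$. For $i,i'\le N$, the polynomials $\pm g_0e_ie_{i'}$ have degree $O(n)$ and belong to $\mathcal P_v$. Hence Lemma~\ref{lem:spread} applies to $\tilde c/\|\tilde c\|_\infty$. It gives at least $\xi N$ indices with $|c_j|e^{nv(X_j)}\ge|\tilde c_j|\ge e^{-2\eta n}$. One of them is free, and its polynomial proves Eq.~\ref{eq:dual}.

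If $|y_j|\le e^{n(v(X_j)-4\eta)}$, then $\sum_jc_jy_j\le Ne^{-4\eta n}\le\Psi(c)$ for every such $c$. So no hyperplane separates $y$ from the compact convex set of values taken by $\mathcal P_v$ at the retained points. Thus $y$ belongs to that set. \qed

\section{Proof of Proposition~\ref{prop:null}}\label{app:null}

Use Lemma~\ref{lem:basis} with a small $0<\delta\le\eta/4$. Mark each $X_j$ independently with probability $\frac{1+\theta}{2\theta}\frac{d\nu}{d\mu}(X_j)$, which is at most $\frac{1+\theta}2$. Given their number, the marked points are independent with law $\bar\nu$, and whp there are more than $D$ of them. Let $\Phi$ be the matrix of Lemma~\ref{lem:det} for the first $D$. Let $J$ index the unmarked points in $U$. Whp, $|J|\ge\frac13(1-\theta)\mu(U)N$.

The singular values of $\Phi$ are at most $CD$, and $D\log(CD)=o(nN)$. By Lemma~\ref{lem:det} and Markov's inequality, only $o_P(N)$ of them are below $e^{-\delta n}$. Consider the vectors $\beta\in\C^J$ for which $\sum_{j\in J}\beta_j\phi(X_j)$ is orthogonal to the corresponding left singular vectors. They form a subspace of codimension $o_P(N)$, which whp has the dimension claimed.

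Invert $\Phi$ on the remaining singular vectors. This extends each such $\beta$ linearly to a vector in $\C^N$, supported on $J$ and the first $D$ marked indices, with
\[
\sum_j\beta_j\phi(X_j)=0,\qquad\|\beta\|_\infty\le CN^2e^{\delta n}\|\beta_J\|_\infty .
\]
Put $c_j=\beta_je^{-nv(X_j)}$. Then $\sum_jc_j\psi_i(X_j)=0$ for all $i$. Lemma~\ref{lem:basis}(c) and Eq.~\ref{eq:norm} give $\|c\|_{\bB}\le Ne^{2\delta n}\|\beta\|_\infty$. Since $CN^3e^{3\delta n}\le e^{\eta n}$ for large $N$, both bounds of the proposition follow. \qed

\section{Proofs of Lemmas~\ref{lem:marg} and~\ref{lem:noise}}\label{app:ent}

We use the following fact. On a set of densities with bounded second moments and bounded $L^{p_1}$ norms, where $p_1>1$, entropy is bounded and uniformly continuous in $L^1$. Indeed, $|t\log t|\le C(t^{2/3}+t^{(1+p_1)/2})$. By H\"older's inequality, the region where $|y|$ or the density exceeds $T$ contributes uniformly little as $T\to\infty$. On the rest, $t\log t$ is uniformly continuous.

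\begin{proof}[Proof of Lemma~\ref{lem:marg}]
The second moments of $Y$ are bounded. We show that its densities are bounded in some $L^{p_1}$ and relatively compact in $L^1$.

\emph{The law of $f(X)$.} Let $K'\subset\Omega$ be a compact convex neighborhood of $K$ in $\R^m$. Since $\Var_\mu f\ge b$, some partial derivative $f'=\partial_lf$ has $\max_{K'}|f'|\ge1/C$. These derivatives are locally uniformly bounded in $\Omega$, so the functions $\log|f'|$ form a relatively compact psh family. By (F2), $\mu(|f'|\le2\tau)\le C\tau^\alpha$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Let $\psi$ be $C^1$ and supported in the interior of $K'$. For $\tau\le1$ and bounded $\varphi\in C^1(\R)$, integration by parts in $x_l$ gives
\[
\Big|\int\varphi'(f)\,\chi(f'/\tau)\,\psi\,dx\Big|=\Big|\int\varphi(f)\,\partial_l\frac{\chi(f'/\tau)\psi}{f'}\,dx\Big|\le C_\psi\tau^{-2}\|\varphi\|_\infty .
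\]
So the image of $\chi(f'/\tau)\psi\,dx$ under $f$ has a density whose variation, and hence supremum, is at most $C_\psi\tau^{-2}$. This has two consequences.

First take $\psi\ge\mathbf 1_K$. For a set $E$ of Lebesgue measure $|E|\le1$, H\"older's inequality gives
\[
\PP(f(X)\in E)\le C\tau^\alpha+C(\tau^{-2}|E|)^{1-1/p_0}.
\]
With $\tau=|E|^{1/4}$, the right side is at most a constant times a positive power of $|E|$. This bounds the density of $f(X)$ in some $L^{p_1}$ with $p_1>1$.

Second, fix a Borel set $Q$ and approximate the density of $\mu|_Q$ in $L^1$ by such a $\psi$. Taking $\tau$ small shows that the images of $\mu|_Q$ under the admissible $f$ are equicontinuous in $L^1$ under translation.

\emph{Adding the noise.} Both properties survive convolution. If $q$ is symmetric and unimodal and $t\ge1$, then $q(y)\le t\cdot t^{-1}q(y/t)$. So the density of $Y$ is at most $e^2$ times that of $f(X)+e\sigma Z$, and it is bounded in $L^{p_1}$. The same inequality shows that freezing $\gamma$ on each cube of a grid of diameter $\delta$ changes the law of $Y$ by $O(\delta)$ in total variation. After freezing, that law is a finite sum of convolutions of images of the measures $\mu|_Q$. The densities of $Y$ are therefore equicontinuous under translation. By the Kolmogorov--Riesz theorem they are relatively compact in $L^1$.

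\emph{The three claims.} Part (a) is now immediate. In (b), $Y\to f_0(X)$ weakly, and compactness upgrades this to $L^1$ convergence of the densities.

For (c), let $\hat p$ be the histogram. Its mean $\E\hat p$ is the bin average of the true density. So $\E\hat p$ is bounded in $L^{p_1}$, and by compactness it converges in $L^1$ to the true density, uniformly over the class. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\|\hat p-\E\hat p\|_\infty=O_P(N^{-1/2}\log N)$. Since both are densities and the family $\E\hat p$ is tight, $\hat p-\E\hat p\to0$ in probability in $L^1$, and hence in $L^{p_1}$. The second moment of $\hat p$ is $O_P(1)$. Uniform continuity of entropy completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Densities in $\mathcal Z$ are bounded by $1$ and have uniformly exponential tails. They form a compact set in $L^1$, and they satisfy a Poincar\'e inequality with a universal constant \citep{bobkov}. By the Marcinkiewicz--Zygmund inequality, $\|\sum_jc_jZ_j\|_{L^p}\le C_p|c|$.

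The estimator is equivariant under scaling, so we rescale to $\sigma_0=1$. Recall that $\sum_jP_{ij}^2=P_{ii}\le1$ and $\sum_iP_{ii}=r$. The hypotheses give
\[
\|(P\mathbf Z)_i\|_{L^p}\le C_p\sqrt{P_{ii}},\qquad
\|(P\mathbf Y)_i-(P\mathbf Z)_i\|_{L^p}\le C_p\big(\delta\sqrt{P_{ii}}+1/N\big).
\]
Hence $|\E(P\mathbf Y)_i^p-\E(P\mathbf Z)_i^p|\le C_p(\delta P_{ii}+1/N)$ for even $p$. The odd cumulants of $Z$ vanish, so the moment--cumulant formula yields
\[
\Big|\E T_p-\sum_\pi w_\pi\prod_{S\in\pi}\kappa_{|S|}(Z)\Big|\le C_p(\delta+1/r).
\]
The Poincar\'e inequality for the product law of $\mathbf Z$ gives
\[
\Var\,T_p\le\frac{C_p}{r^2}\sum_i\E(P\mathbf Y)_i^{2p-2}\le\frac{C_p}r .
\]

All the weights $w_\pi$ lie in $[0,1]$. Also $r\le|J|$ and $\sum_{i\in J}P_{ii}\ge r-1/N\ge r/2$. By Jensen's inequality, the partition with one block has weight at least $\frac1r\sum_{i\in J}P_{ii}^p\ge(r/(2|J|))^p$. Apply Chebyshev's inequality to $T_2,\dots,T_p$, and solve Eq.~\ref{eq:cum} by induction on $p$. With probability at least $1-C_pr^{-1/2}$,
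\[
|\hat\kappa_p-\kappa_p(Z)|\le C_p(|J|/r)^{C_p}(\delta+r^{-1/4}).
\]
On the compact set $\mathcal Z$, entropy and cumulants are continuous, and the even cumulants determine the density. So, given $\varepsilon$, sufficient accuracy in finitely many cumulants forces $|\log\hat\sigma|+|h(\hat q)-h(Z)|\le\varepsilon$ for large $N$. Since $N\ge r$, a large enough $C_\varepsilon$ proves the first assertion.

For the last assertion, undo the scaling. Then $\hat\sigma^2=T_2$ has mean $\frac1r\big(|P\mathbf f|^2+\sigma^2\sum_jP_{jj}e^{2\gamma(X_j)}\big)$, which lies between $e^{-2}\sigma^2$ and $(e^2+o(1))\sigma^2$. Its variance is $O(\sigma^4/r)$.
\end{proof}

\end{document}
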